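# The Price of a Safe Reference: Input-Independent Noise Is Optimal for Differential Trust

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-Specific Indistinguishability (DSI) certifies a model by comparing it with references trained without each of its $n$ records, and needs noise of order only $\sqrt n$ in any dimension. Its references, however, carry noise that depends on the excluded record. This paper determines the cost of indistinguishability from references that do not depend on that record. We allow arbitrary references, one-sided comparisons and arbitrary data-dependent randomization.

In every $d$-dimensional normed space, for every $n$ and every total variation budget $\delta$ below a universal constant, the better of *input-independent additive noise* and a *constant output* is minimax optimal up to a universal factor. The error is therefore $\Omega(\min\{n,\sqrt d/\delta\})$ in every norm.

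In Euclidean space we also prove a strong converse. For a suitable stable processing function, every release with error below a constant times $\min\{n,\sqrt d\}$ reproduces a typical record verbatim from the other records with probability 99%. No safe reference exceeds 1%. The DSI mechanism can certify such a release with a vanishing budget.

## 1. Introduction

Many trust requirements in machine learning say that a model should behave as if some piece of data had not been used. Xiao, Yang & Suh (2025) unify these requirements under the name Differential Trust (DT). A processing function $\mathcal F$ is applied to a dataset $\mathsf U$, and its output is compared with the outputs on reference datasets $\mathsf R_1,\dots,\mathsf R_n$. In each of their applications, $\mathsf R_i$ omits one part of $\mathsf U$, which we call a *record*.

**Memorization**: A record is a training sample. A model that never saw it cannot have memorized it.

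**Data Poisoning**: A record is the contribution of one source. A model that never saw a malicious source cannot have been manipulated by it.

**Copyright**: A record is the work of one author. A model that never saw the work cannot have copied it.

In all three cases the reference is safe because it does not depend on the omitted record. We ask how much accuracy must be given up to stay close to references with this property.

### 1.1. Data-Specific Indistinguishability

Differential Privacy (DP) (Dwork et al., 2006) provides such a guarantee with input-independent noise, whose size grows with the output dimension $d$. Xiao et al. argue that DT does not need input independence, and propose the following relaxation.

**Definition 1.1** (DSI Gaussian Mechanism (Xiao et al., 2025)). Given a divergence $\psi$ and a budget $\gamma$, release $\mathcal F(\mathsf U)+e(\mathsf U)$, where $e(\mathsf U)\sim\mathcal N(0,\Sigma(\mathsf U))$ satisfies
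$$\psi\big(\mathbb P_{\mathcal F(\mathsf U)+e(\mathsf U)}\,\|\,\mathbb P_{\mathcal F(\mathsf R_i)+e(\mathsf U)}\big)\le\gamma,\qquad i=1,\dots,n.\tag{1}$$
The optimal mechanism minimizes $\mathrm{Tr}\,\Sigma(\mathsf U)$.

The noise has to cover only the $n$ differences $z_i=\mathcal F(\mathsf R_i)-\mathcal F(\mathsf U)$. If these have norm at most one, a constant budget costs error $O(\sqrt n)$, for any black-box $\mathcal F$ and any $d$.

### 1.2. From Data-Specific Noise to Safe References

The second distribution in (1) depends on record $i$ through $\Sigma(\mathsf U)$, so the argument for its safety no longer applies. One might hope to repair this and keep the $\sqrt n$ rate. To cover every such repair, we require only that the reference ignore the record.

**Definition 1.2** ($(\gamma,\psi)$ Safe-Reference Indistinguishability (SRI)). Let $\mathsf U_{-i}$ denote all records of $\mathsf U$ except the $i$-th. A mechanism $\mathcal M$ satisfies $(\gamma,\psi)$-SRI if there are distributions $\mathsf Q_i(\mathsf U_{-i})$ such that
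$$\psi\big(\mathbb P_{\mathcal M(\mathsf U)}\,\|\,\mathsf Q_i(\mathsf U_{-i})\big)\le\gamma\qquad\text{for all }\mathsf U\text{ and }i.\tag{2}$$

The comparison is one-sided, and $\mathsf Q_i$ need not come from retraining. The mechanism may know $\mathcal F$ completely and use unlimited computation.

**Why a Repair Looks Possible**: Let $\mathcal F$ be a sum of $n$ Euclidean vectors of norm at most one. Keep each with probability $\delta$ and rescale. This gives SRI with total variation budget $\delta$ and error at most $\sqrt{n/\delta}$ in every dimension, which is at least as good as the DSI rate. Thus no lower bound based on Euclidean averages, such as the standard fingerprinting and reconstruction bounds, can exclude a dimension-free repair in total variation.

### 1.3. Contribution and Paper Organization

We show that no repair exists for general processing functions, even when every record is promised to move the output by at most one.

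1. **Optimality of Input Independence**: In every normed space $Y$, the minimax error at a small total variation budget $\delta$ is $\Theta(\min\{n,\sigma(Y)/\delta\})$. Here $\sigma(Y)/\delta$ is the error of input-independent additive noise (Theorem 3.2). The constants are universal, and $\sigma(Y)\ge\sqrt d/4$ always.

2. **Unavoidable Memorization**: For every $w\le d$ there is a Euclidean processing function such that any release with error below $c\min\{n,\sqrt{d/w}\}$ reveals about $w$ otherwise unpredictable bits of nearly every record (Theorem 4.1).

3. **Consequences for DSI**: A DSI certificate with budget $O(1/n)$ can coexist with verbatim reproduction of almost all records (Corollary 4.2). Dimension dependence persists for every fixed $\epsilon<\infty$ and $\delta<1$ (Corollary 4.3).

4. **Simulation of Graphs by Datasets**: Any bounded-degree graph of indistinguishability constraints can be imposed through neighbouring datasets, at output distances up to order $n$ (Lemma 3.5).

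Section 2 fixes notation. Sections 3 and 4 state the results. Related work is in Appendix A, and the proofs are in Appendices B and C.

## 2. Preliminaries

**Datasets and Error**: A dataset is a tuple $\mathsf U\in\mathcal X^n$ over a finite alphabet. We write $d_H$ for the number of differing records, and call datasets with $d_H=1$ *neighbours*. The reference dataset $\mathsf R_i$ replaces record $i$ by a fixed blank symbol of $\mathcal X$.

Outputs lie in a real normed space $Y$ of finite dimension $d\ge1$. A function $\mathcal F:\mathcal X^n\to Y$ is *$\Delta$-stable* if its values on neighbours are at distance at most $\Delta$. By scaling we take $\Delta=1$.

**Definition 2.1** (Minimax Error).
$$\mathrm{Err}_\psi(n,Y,\gamma)=\sup_{\mathcal X,\ \mathcal F\ 1\text{-stable}}\ \ \inf_{\mathcal M\ (\gamma,\psi)\text{-SRI}}\ \ \max_{\mathsf U}\ \mathbb E\|\mathcal M(\mathsf U)-\mathcal F(\mathsf U)\|.$$

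A constant output shows that $\mathrm{Err}_\psi\le n$.

**Divergences**: We use total variation (TV) and Kullback–Leibler divergence (KL). By $(\epsilon,\delta)$-SRI we mean that $\mathbb P_{\mathcal M(\mathsf U)}(E)\le e^\epsilon\mathsf Q_i(\mathsf U_{-i})(E)+\delta$ for all events $E$. This implies $\mathrm{TV}\le\epsilon+\delta$. Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Graphs**: We use the following standard results.

**Lemma 2.2** (Expanders).

(a) There are constants $K_0,h_0>0$ such that, for every $k$, some graph on $k$ vertices has maximum degree at most $K_0$ and at least $h_0|W|$ edges leaving each set $W$ with $|W|\le k/2$ (see Dinur, 2007).

(b) Let $p,q\equiv1\pmod 4$ be primes, with $q$ large in terms of $p$ and $p$ a square modulo $q$. There is a connected $(p+1)$-regular graph on $q(q^2-1)/2$ vertices with girth at least $2\log_pq$ and all nontrivial adjacency eigenvalues in $[-2\sqrt p,2\sqrt p]$ (Lubotzky et al., 1988).

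**Lemma 2.3** (Local Lemma; see Alon & Spencer, 2016). Consider finitely many events $B$, each determined by some of a family of independent variables. Write $B'\sim B$ if two distinct events share a variable. If there are $x_B\in(0,1)$ with $\Pr(B)\le x_B\prod_{B'\sim B}(1-x_{B'})$, then with positive probability none of the events occurs.

**Path Space**: Let $G=(V,E)$ be a finite connected graph with root $v_0$. Identify edge sets with vectors $x\in\mathbb F_2^E$, write $|x|$ for the number of edges, and let $\partial x\in\mathbb F_2^V$ be the vector of degree parities. Define
$$S(G)=\{x:\ \partial x=1_{v_0}+1_v\text{ for some }v\in V\}.$$
We call $\pi(x)=v$ the *head* of $x$. Three facts follow from parity.

- **(P1)** For $x\in S(G)$, we have $x+1_e\in S(G)$ exactly when $e$ is incident to $\pi(x)$. The head then moves along $e$.
- **(P2)** For $x,x'\in S(G)$, the set $x+x'$ is an edge-disjoint union of cycles and a possibly empty path from $\pi(x)$ to $\pi(x')$.
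- **(P3)** The fibres $\pi^{-1}(v)$ have equal size, since they are cosets of $\ker\partial$.

## 3. Optimality of Input-Independent Noise

For a probability distribution $\mu$ on $Y$, let $\mu+z$ be its translate by $z$, and set
$$R(\mu)=\mathbb E_{e\sim\mu}\|e\|,\qquad L(\mu)=\sup_{z\ne0}\frac{\mathrm{TV}(\mu,\mu+z)}{\|z\|}.$$

**Definition 3.1** (Noise Modulus). $\sigma(Y)=\inf_\mu R(\mu)L(\mu)$, over all $\mu$ for which both factors are finite.

The product is invariant under scaling. If $e\sim\mu$ with $L(\mu)=\delta$, then $\mathcal F(\mathsf U)+e$ satisfies $(\delta,\mathrm{TV})$-SRI with the references $\mathcal F(\mathsf R_i)+e$. This noise depends on neither $\mathsf U$ nor $\mathcal F$, and its error can be made arbitrarily close to $\sigma(Y)/\delta$.

**Theorem 3.2** (Input Independence Is Optimal in Every Norm). *There are universal constants $c,\delta_0>0$ such that, for every finite-dimensional normed space $Y$, every $n\ge1$ and every $\delta\in(0,\delta_0]$,*
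$$c\min\Big\{n,\frac{\sigma(Y)}\delta\Big\}\le\mathrm{Err}_{\mathrm{TV}}(n,Y,\delta)\le\min\Big\{n,\frac{\sigma(Y)}\delta\Big\}.\tag{3}$$

**Lemma 3.3** (Size of the Modulus). *Every $d$-dimensional $Y$ has $\sigma(Y)\ge\sqrt d/4$. For $1\le p\le\infty$,*
$$\tfrac14\,d^{\max\{1/2,1/p\}}\le\sigma(\ell_p^d)\le\tfrac\pi2\,d^{\max\{1/2,1/p\}}.$$

### 3.1. From an Arbitrary Mechanism to Additive Noise

The lower bound extracts additive noise from SRI mechanisms. It has three components.

**Local Extension**: We define hard functions on a sparse set of datasets and then extend them to all of $\mathcal X^n$. The extension lemma applies to two kinds of target space $Z$:

- (i) a Euclidean space, with $\mathrm{cost}(p,q)=\|p-q\|_2^2$;
- (ii) a connected graph whose edges are unit segments, with $\mathrm{cost}(p,q)$ the path distance.

**Lemma 3.4** (Local Extension). *Let $\emptyset\ne T\subset\mathcal X^n$, $r\ge1$ and $A>0$. In case (ii), assume that the girth exceeds $4A$. Let $\varphi:T\to Z$ satisfy $\mathrm{cost}(\varphi(x),\varphi(x'))\le A$ whenever $d_H(x,x')\le7r$. Put*
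$$h(\mathsf U)=d_H(\mathsf U,T),\qquad T_{\mathsf U}=\{x\in T:d_H(\mathsf U,x)\le3r\}.$$
*Each $\mathsf U$ with $h(\mathsf U)\le2r$ can be assigned a point $p_{\mathsf U}$ in the convex hull of $\varphi(T_{\mathsf U})$ so that the following hold.*

*(a) For $x\in T$,*
$$\mathrm{cost}(p_x,\varphi(x))\le\max_{x'\in T_x}\big[\mathrm{cost}(\varphi(x),\varphi(x'))-(A/r)\,d_H(x,x')\big].$$

*(b) Let $g:Z\to Y$ be 1-Lipschitz, with $\|g(p_{\mathsf U})\|\le n$ for all these $\mathsf U$. Define*
$$\mathcal F(\mathsf U)=(1-h(\mathsf U)/r)\,g(p_{\mathsf U})\ \text{ if }h(\mathsf U)<r,\qquad \mathcal F(\mathsf U)=0\ \text{ otherwise}.\tag{4}$$
*Then $\mathcal F$ is $(\sqrt{A/r}+n/r)$-stable in case (i), and $(A/r+n/r)$-stable in case (ii).*

**Graph Simulation**: We encode a vertex $v$ of a graph by a uniformly random element of the path space with head $v$, and distribute the edge bits among the $n$ records. Crossing an edge changes one record. For a suitable assignment of edges to records, moving the head far changes many records.

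**Lemma 3.5** (Graph Simulation). *For every $K$ there is $C_K$ with the following property. Let $\Gamma$ be a finite graph of maximum degree at most $K$. Let $g:V(\Gamma)\to Y$ satisfy $\|g(v)\|\le n$ for all $v$, and $\|g(u)-g(v)\|\le1$ on every edge. Then there are a finite $\mathcal X$, a $C_K$-stable $\mathcal F:\mathcal X^n\to Y$ and distributions $\mathcal D_v$ on $\mathcal X^n$ such that:*

- *$\mathcal F=g(v)$ on the support of $\mathcal D_v$;*
- *for each edge $uv$, $\mathcal D_u$ and $\mathcal D_v$ can be coupled to differ in at most one record.*

The constant does not depend on the size of $\Gamma$. After a degree reduction, $n$ records therefore simulate all unit steps in a ball of radius $n$, in any dimension.

**Lemma 3.6** (Randomizing a Ball). *There is a universal $C_1\ge1$ with the following property. Let $\alpha>\mathrm{Err}_{\mathrm{TV}}(n,Y,\delta)$, and let $P\subset Y$ be a finite set of points of norm at most $n$. Then there are distributions $(\kappa_y)_{y\in P}$ on $P$ with*
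$$\mathbb E_{y'\sim\kappa_y}\|y'-y\|\le C_1\alpha,\qquad\mathrm{TV}(\kappa_y,\kappa_{\tilde y})\le C_1\delta\ \text{ whenever }\|y-\tilde y\|\le1.$$

**Smoothing**: Averaging the displacement $y'-y$ gives additive noise that hides unit shifts. The modulus also constrains arbitrarily small shifts. The last lemma closes this gap without a dimension factor.

**Lemma 3.7** (Unit Shifts Suffice). *If $\mathrm{TV}(\mu,\mu+z)\le\tau\le1/8$ for all $\|z\|\le1$, then $R(\mu)\ge\sigma(Y)/(4\tau)$.*

### 3.2. Interpretation

**(i) No Dimension-Free Regime**: At a constant budget and $d\ge n^2$, the minimax error is $\Theta(n)$ in every norm. This is the order obtained by ignoring the data. In Euclidean space, the DSI error is $O(\sqrt n)$.

**(ii) Other Divergences**: The lower bound applies to every guarantee that implies small total variation. For small budgets, it is $\Omega(\min\{n,\sigma(Y)/\sqrt\gamma\})$ for KL and for Rényi divergences of order above one, in either direction. It is $\Omega(\min\{n,\sigma(Y)/(\epsilon+\delta)\})$ for $(\epsilon,\delta)$-SRI.

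**(iii) TV Stability**: The additive mechanism also keeps the outputs on any two neighbours within total variation $\delta$. Hence (3) is also the minimax error for $\delta$-TV stability, the notion used for exact unlearning by Ullah et al. (2021).

## 4. Memorization under Any Accurate Release

Theorem 3.2 shows that an overly accurate mechanism exceeds a small budget on some record. In Euclidean space the failure is nearly total, and it affects nearly all records.

**Theorem 4.1** (Unavoidable Memorization). *For every $\theta\in(0,1)$ there is $c_\theta>0$ such that the following holds for all positive integers $n,d,w$ with $w\le d$. There exist*

- *a record length $b\le\max\{w,d/n\}$ and a 1-stable $\mathcal F:(\{0,1\}^b)^n\to\ell_2^d$,*
- *a random dataset $\mathsf U$,*
- *a fixed set $I$ of at least $(1-\theta)n$ indices, and decoders $(\mathcal A_i)_{i\in I}$,*

*with two properties.*

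*(a) For each $i\in I$, given $\mathsf U_{-i}$, some bits of $\mathsf U_i$ are determined and the remaining* free *bits are independent and uniform. The number of free bits is binomial with mean $w$.*

*(b) Let $\mathcal M$ be any mechanism with*
$$\mathbb E\|\mathcal M(\mathsf U)-\mathcal F(\mathsf U)\|_2\le c_\theta\min\{n,\sqrt{d/w}\}.\tag{5}$$
*For uniform $i\in I$, the expected number of bits in which $\mathcal A_i(\mathcal M(\mathsf U),\mathsf U_{-i})$ differs from $\mathsf U_i$ is at most $\theta w$.*

The decoders do not depend on $\mathcal M$. They can be read as a fixed architecture with weights $\mathcal M(\mathsf U)$, prompt $(i,\mathsf U_{-i})$ and target completion $\mathsf U_i$. This is memorization in the sense of verbatim reproduction.

**Corollary 4.2** (Certified Memorization). *There is a universal $c>0$ such that, for every $n$, some instance of Theorem 4.1 with $d=10n^2$ and $|I|\ge0.999n$ has the following properties, for uniform $i\in I$.*

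1. *With weights drawn from any $\mathsf Q_i(\mathsf U_{-i})$, the decoder outputs $\mathsf U_i$ with probability at most $0.01$.*
2. *With weights from any mechanism of expected error at most $cn$, it outputs $\mathsf U_i$ with probability at least $0.99$.*
3. *The optimal DSI Gaussian mechanism with KL budget $\gamma\ge1/(2c^2n)$ has expected error at most $cn$.*

This does not contradict (1). It shows that the noisy reference in (1) can itself memorize the excluded record.

**Corollary 4.3** (Large Budgets and Short Records).

*(a) For every $\delta\in[0,1)$ there is $c_\delta>0$ such that, whenever $1+\epsilon\le c_\delta d$, the minimax error of $(\epsilon,\delta)$-SRI in $\ell_2^d$ is at least $c_\delta\min\{n,\sqrt{d/(1+\epsilon)}\}$.*

*(b) For a universal $c_0>0$ and all $0<\gamma\le c_0d$,*
$$\mathrm{Err}_{\mathrm{KL}}(n,\ell_2^d,\gamma)=\Theta\big(\min\{n,\sqrt{d/\gamma}\}\big).$$

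*(c) If the alphabet is fixed to be $\{0,1\}^b$ and $1\le\gamma\le c_0\min\{b,d\}$, the minimax error under KL is*
$$\Theta\big(\min\{n,\sqrt{\min\{d,nb\}/\gamma}\}\big).$$

Part (c) identifies the quantity that replaces the number of references in the DSI rate. It is $nb$, the number of bits in the dataset.

### 4.1. A Code with Locally Decodable Free Bits

The hard dataset consists of independent elements of the path space of a $K$-regular expander. By (P1), each element has exactly $K$ bits that can be flipped individually. We need the space to be sparse enough for a stable extension. We also need a rough approximation of an element to resolve most of those $K$ bits.

**Lemma 4.4** (Path Space of an Expander). *Let $\eta\in(0,1)$. Let $G$ be a graph from Lemma 2.2(b), with degree $K>64/\eta^2$ and $N\ge8/\eta$ vertices. Put $S=S(G)$ and $m=\lfloor\eta N/8\rfloor$.*

*(a) Every $x\in S$ satisfies $\sum_{x'\in S}(4K^3)^{-|x+x'|}\le2$.*

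*(b) There is a rule that predicts $x_e$ from the other bits of $x\in S$ and a hint $y\in\mathbb F_2^E$. It is always correct when $e$ is not incident to $\pi(x)$. If $|x+y|<m/2$, it errs on fewer than $\eta K$ edges $e$.*

## 5. Conclusion

Once references must ignore the excluded record, data-dependent randomization has no minimax advantage over input-independent noise at small total variation budgets, beyond a constant factor, in any norm. In Euclidean space, substantially greater accuracy can force memorization of almost every record.

These are worst-case statements about general processing functions. Our hard functions are not shown to be efficiently computable, the hard datasets can have dependent records, and Theorem 3.2 uses very large alphabets. The results do not question the empirical performance of DSI. They show that a dimension-free guarantee against safe references must use some property of the algorithm or the data beyond small outcome differences. It remains open whether polynomial-time computability of $\mathcal F$ is such a property.

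## Impact Statement

This work is theoretical. It clarifies what an indistinguishability certificate establishes, which matters when such certificates support claims about memorization, poisoning or copyright.

## References

Afzali, M., Ashtiani, H., and Smith, A. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

Alon, N., Grytczuk, J., Hałuszczak, M., and Riordan, O. Nonrepetitive colorings of graphs. *Random Structures & Algorithms*, 2002.

Alon, N. and Spencer, J. *The Probabilistic Method*, 4th edition. Wiley, 2016.

Arzhantseva, G., Guentner, E., and Špakula, J. Coarse non-amenability and coarse embeddings. *GAFA*, 2012.

Attias, I., Dziugaite, G. K., Haghifam, M., Livni, R., and Roy, D. M. Information complexity of stochastic convex optimization. *ICML*, 2024.

Balle, B., Cherubin, G., and Hayes, J. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.

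Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

Ben-Eliezer, I., Krivelevich, M., and Sudakov, B. The size Ramsey number of a directed path. *JCTB*, 2012.

Bhaskara, A., Dadush, D., Krishnaswamy, R., and Talwar, K. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

Brown, G., Bun, M., Feldman, V., Smith, A., and Talwar, K. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.

Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

Charikar, M., Chekuri, C., Goel, A., Guha, S., and Plotkin, S. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.

De, A. Lower bounds in differential privacy. *TCC*, 2012.

Dinur, I. The PCP theorem by gap amplification. *JACM*, 2007.

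Dinur, I. and Nissim, K. Revealing information while preserving privacy. *PODS*, 2003.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

Dwork, C., Rothblum, G., and Vadhan, S. Boosting and differential privacy. *FOCS*, 2010.

Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. *FOCS*, 2015.

Feldman, V. Does learning require memorization? A short tale about a long tail. *STOC*, 2020.

Feldman, V. and Steinke, T. Calibrating noise to variance in adaptive data analysis. *COLT*, 2018.

Gaucher, R., Linder, E., Smith, A., Ullman, J., and Zakynthinou, L. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.

Hardt, M. and Talwar, K. On the geometry of differential privacy. *STOC*, 2010.

Haussler, D., Littlestone, N., and Warmuth, M. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

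Lubotzky, A., Phillips, R., and Sarnak, P. Ramanujan graphs. *Combinatorica*, 1988.

Naor, A. *Extension, Separation and Isomorphic Reverse Isoperimetry*. Memoirs of the EMS, 2024.

Nikolov, A., Talwar, K., and Zhang, L. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

Papadimitriou, C. and Yannakakis, M. Optimization, approximation, and complexity classes. *JCSS*, 1991.

Ullah, E., Mai, T., Rao, A., Rossi, R., and Arora, R. Machine unlearning via algorithmic stability. *COLT*, 2021.

Vyas, N., Kakade, S., and Barak, B. On provable copyright protection for generative models. *ICML*, 2023.

Xiao, H., Yang, Z., and Suh, G. E. Trustworthy machine learning through data-specific indistinguishability. *ICML*, 2025.

# A. Related Works

## A.1. References and Lower Bounds

**On Definitions**: We do not claim Definition 1.2 as a new concept. It follows the safe models of Vyas et al. (2023), and is close to leave-one-out KL stability (Feldman & Steinke, 2018) and TV stability (Bassily et al., 2016).

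**On Dimension Dependence**: Packing bounds (Hardt & Talwar, 2010) cover general stable functions (De, 2012), but need pure or nearly pure privacy. Fingerprinting (Bun et al., 2014; Dwork et al., 2015) forces near-linear error for sums when $\delta\lesssim1/n$. The order $\sqrt{d/\gamma}$ in Corollary 4.3(b) is familiar from that literature at small budgets. Gaucher et al. (2026) exclude dimension-free private mean estimation with unknown covariance, also for $\delta\lesssim1/n$. Reconstruction (Dinur & Nissim, 2003) tolerates constant $\delta$, but stops at error of order $\sqrt n$. Our bounds reach order $n$ at constant $\delta$ in every norm, and at any fixed $\delta<1$ in Euclidean space.

**On Input Independence**: Bhaskara et al. (2012) reduce pure-DP mechanisms for linear queries on unbounded datasets to input-independent noise. Our averaging step follows the same idea. With $n$ records and a total variation budget, the corresponding optimality statement is false for Euclidean sums, by subsampling. Theorem 3.2 shows that it holds for the class of all stable functions. Afzali et al. (2026) study the complementary problem of evaluating vector-valued black boxes with no stability promise.

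## A.2. Memorization

Feldman (2020), Brown et al. (2021) and Attias et al. (2024) show that accurate learning from a limited independent sample can require memorization. There, a learner with $1/\delta$ times as many samples can subsample and obtain TV budget $\delta$. Theorem 4.1 concerns approximating a prescribed stable function on the given dataset, which is the task DSI addresses. Its decoder is an informed adversary in the sense of Balle et al. (2022).

## A.3. Techniques

The path space is the mod-2 homology cover of a graph. Arzhantseva et al. (2012) used such covers to separate Hilbert embeddability from coarse amenability, a phenomenon related to the one exploited here.

We also use local-lemma labellings in the style of Alon et al. (2002), degree reduction by expanders (Papadimitriou & Yannakakis, 1991), depth-first search for long paths (Ben-Eliezer et al., 2012), and one-inclusion prediction (Haussler et al., 1994). Lemma 3.4 localizes the minimax-centre argument behind Kirszbraun's theorem. Lemma 3.7 uses a Marchaud-type difference identity.

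The noise modulus is an additive analogue of the separation modulus, for which the orders in Lemma 3.3 are known (Charikar et al., 1998; Naor, 2024). The upper bound in Corollary 4.3(c) is the projection mechanism of Nikolov et al. (2013). A $\sqrt{nb}$ upper bound for low-sensitivity queries, up to logarithms, appears in Dwork et al. (2010).

# B. Deferred Proofs of Section 3

## B.1. Proof of Lemma 3.3

Let $e\sim\mu$ with $L(\mu)=1$. Suppose a linear functional $\ell$ equals 1 at some unit vector. Translating along that vector shows that $\Pr(a<\ell(e)\le a+t)\le t$. So $\ell(e)$ has density at most 1, and $\mathbb E|\ell(e)|\ge1/4$.

Choose coordinates in which the minimum-volume ellipsoid containing the unit ball of $Y$ is the Euclidean ball. John's theorem gives vectors $u_j$ with $\|u_j\|=\|u_j\|_2=1$ and weights $c_j>0$ with $\sum_jc_ju_ju_j^T=\mathrm{Id}$ and $\sum_jc_j=d$. Then
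$$\|e\|\ge\|e\|_2=\Big(\sum_jc_j\langle e,u_j\rangle^2\Big)^{1/2}\ge d^{-1/2}\sum_jc_j|\langle e,u_j\rangle|,$$
so $R(\mu)\ge\sqrt d/4$. In $\ell_p^d$, the coordinate functionals and Jensen's inequality also give $R(\mu)\ge d^{1/p}/4$.

For the upper bound, take independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. Then $R(\mu)\le d^{1/p}$. The square root $f$ of the joint density satisfies $\|\partial_zf\|_{L^2}=\frac\pi2\|z\|_2$. Hence
$$\mathrm{TV}(\mu,\mu+z)\le\|f-f(\cdot-z)\|_{L^2}\le\tfrac\pi2\|z\|_2\le\tfrac\pi2d^{\max\{0,1/2-1/p\}}\|z\|_p.\qquad\square$$

## B.2. Proof of Lemma 3.4

In case (ii), every ball of radius $A$ is a tree whose path metric agrees with that of $Z$. The convex hull of a set of diameter at most $A$ is thus well defined, as the subtree that it spans.

Let $p_{\mathsf U}$ minimize
$$f_{\mathsf U}(p)=\max_{x\in T_{\mathsf U}}\big[\mathrm{cost}(p,\varphi(x))-(A/r)\,d_H(\mathsf U,x)\big]$$
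over the convex hull of $\varphi(T_{\mathsf U})$. For $x\in T$ we have $\mathrm{cost}(p_x,\varphi(x))\le f_x(p_x)\le f_x(\varphi(x))$, which is (a).

Now let $\mathsf U,\mathsf U'$ be neighbours with $h(\mathsf U),h(\mathsf U')\le2r$. The set $W=T_{\mathsf U}\cup T_{\mathsf U'}$ has diameter at most $6r+1\le7r$. Let $H$ be the convex hull of $\varphi(W)$. By convexity, $\mathrm{cost}(p,\varphi(x))\le A$ for all $p\in H$ and $x\in W$.

For $x\in W\setminus T_{\mathsf U}$ and $p\in H$, the bracket in the definition of $f_{\mathsf U}$ is at most $A-3A=-2A$. A nearest point of $T$ gives $f_{\mathsf U}(p)\ge-2A$. So on $H$ the maximum may be taken over all of $W$, and likewise for $\mathsf U'$. It follows that
$$|f_{\mathsf U}-f_{\mathsf U'}|\le A/r\quad\text{on }H.\tag{6}$$

Projection onto the hull of $\varphi(T_{\mathsf U})$ does not increase $f_{\mathsf U}$, so $p_{\mathsf U}$ also minimizes $f_{\mathsf U}$ on $H$. We claim that
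$$f_{\mathsf U}(p)\ge f_{\mathsf U}(p_{\mathsf U})+\mathrm{cost}(p,p_{\mathsf U}),\qquad p\in H.\tag{7}$$
In case (i), this holds because $f_{\mathsf U}-\|\cdot\|_2^2$ is convex. In case (ii), move from $p_{\mathsf U}$ towards $p$. By minimality, some $x$ attaining the maximum at $p_{\mathsf U}$ has $\varphi(x)$ not lying in that direction. In a tree, this means
$$\mathrm{cost}(p,\varphi(x))=\mathrm{cost}(p,p_{\mathsf U})+\mathrm{cost}(p_{\mathsf U},\varphi(x)),$$
which gives (7).

Add (7) for $\mathsf U$ at $p_{\mathsf U'}$ to (7) for $\mathsf U'$ at $p_{\mathsf U}$, and use (6). This gives $\mathrm{cost}(p_{\mathsf U},p_{\mathsf U'})\le A/r$.

For (b), two neighbours either both have $h\ge r$, and then $\mathcal F$ vanishes at both, or both have $h\le2r$. In the second case, the first factor of (4), truncated at zero, changes by at most $1/r$. The second factor changes by at most $\sqrt{A/r}$ in case (i) and $A/r$ in case (ii). $\square$

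## B.3. Proof of Lemma 3.5

**Step 1: Large girth.** Join the components of $\Gamma$ in a chain by new paths, long enough that $g$ can be interpolated linearly with steps of norm at most one. This raises the maximum degree by at most two. So assume that $\Gamma$ is connected and $K\ge2$.

Make $S(\Gamma)$ a graph by joining elements that differ in one bit. By (P1), $\pi$ is a covering map. A cycle in $S(\Gamma)$ projects to a closed non-backtracking walk that uses each edge an even number of times. The edges of this walk contain a cycle of $\Gamma$. Hence $S(\Gamma)$ has at least twice the girth of $\Gamma$.

Passing to a component and iterating gives a finite connected cover of girth greater than $n$. Lift $g$ to this cover. The edges above any edge of $\Gamma$ form a perfect matching between two fibres. So the lemma for the cover implies the lemma for $\Gamma$, by averaging the distributions over fibres. We may thus assume that the girth exceeds $n$.

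**Step 2: Labels.** Put $a=(8eK)^{-2}$ and $r=an/30$. If $r<1$, store $v$ in the first record and output $g(v)$. This function is $2n$-stable, and $2n<60/a$. So assume $r\ge1$.

We claim that the edges can be labelled by $\{1,\dots,n\}$ so that every path with $\ell\le an$ edges has at least $\ell/2$ distinct labels.

Choose the labels independently and uniformly. If a path of length $\ell$ fails, at least half of its edges repeat an earlier label. This has probability at most
$$2^\ell(\ell/n)^{\ell/2}\le(4eK)^{-\ell}.$$
Give this event the weight $x_B=(4K)^{-\ell}$. Each edge lies on at most $jK^j$ paths of length $j$. So the events sharing an edge with the path have total weight at most $\ell\sum_{j\ge1}j4^{-j}=4\ell/9$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the product in Lemma 2.3 is at least $e^{-\ell}$. That lemma proves the claim.

**Step 3: Datasets.** Let $\mathcal X=\mathbb F_2^{E(\Gamma)}$. View $x\in S(\Gamma)$ as the dataset whose $i$-th record is the set of edges of $x$ with label $i$.

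Suppose $d_H(x,x')=k\le7r$. By (P2), some path from $\pi(x)$ to $\pi(x')$ uses at most $k$ labels. Any path with at least $\lfloor an\rfloor$ edges uses at least $(30r-1)/2>7r$ labels. So our path is shorter than that, and Step 2 gives
$$\mathrm{dist}_\Gamma(\pi(x),\pi(x'))\le2k.\tag{8}$$

Apply Lemma 3.4(ii) with $T=S(\Gamma)$, $\varphi=\pi$ and $A=14r$, noting that $4A<n$. Extend $g$ linearly along edges. By (8) and part (a), $p_x=\pi(x)$ on $T$. By part (b), the function (4) is $(14+30/a)$-stable. It equals $g\circ\pi$ on $T$.

Let $\mathcal D_v$ be uniform on $\pi^{-1}(v)$. For an edge $uv$, the map $x\mapsto x+1_{uv}$ is a bijection between the two fibres, and it changes one record. $\square$

## B.4. Proof of Lemma 3.6

The families $(\kappa_y)$ satisfying the error bound form a compact convex set, on which each $\mathrm{TV}(\kappa_y,\kappa_{\tilde y})$ is convex and continuous. By the minimax theorem, it suffices to fix a distribution $\nu$ on pairs of distinct points at distance at most one, and to find such a family with
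$$\mathbb E_\nu\mathrm{TV}(\kappa_y,\kappa_{\tilde y})\le C_1\delta.$$
By continuity we may take $\nu$ rational. It is then uniform on the edges of a multigraph $H$ on $P$.

**Degree reduction.** Build a graph $\Gamma$ as follows. For each edge $y\tilde y$ of $H$, create two adjacent vertices with $g$-values $y$ and $\tilde y$. On each nonempty set $V_y=g^{-1}(y)$, place an expander from Lemma 2.2(a). The maximum degree is at most $K_0+1$.

Take $\mathcal F$ and $\mathcal D_v$ from Lemma 3.5, and put $C=C_{K_0+1}$. By scaling, $\mathcal F$ has a $(\delta,\mathrm{TV})$-SRI mechanism with error at most $C\alpha$. Round its output to a nearest point of $P$, and let $M_v$ be the resulting law on input from $\mathcal D_v$.

Under $M_v$, the expected distance to $g(v)$ is at most $2C\alpha$. Neighbouring datasets share a reference, so $\mathrm{TV}(M_u,M_v)\le2\delta$ on every edge of $\Gamma$. Let $\kappa_y$ be the average of $M_v$ over $V_y$, or the point mass at $y$ if $V_y$ is empty.

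**Comparing the averages.** On the expander $V_y$, every real function $f$ with mean $\bar f$ satisfies
$$\sum_v|f(v)-\bar f|\le\frac2{h_0}\sum_{uv\text{ edge}}|f(u)-f(v)|.$$
For indicators this follows from edge expansion, and in general by integrating over level sets. Apply it to $f(v)=M_v(\{o\})$ and sum over $o\in P$:
$$\sum_{v\in V_y}\mathrm{TV}(M_v,\kappa_y)\le\frac{2K_0}{h_0}\,\delta\,|V_y|.$$

If $u,v$ were created for the edge $y\tilde y$, then
$$\mathrm{TV}(\kappa_y,\kappa_{\tilde y})\le\mathrm{TV}(\kappa_y,M_u)+2\delta+\mathrm{TV}(M_v,\kappa_{\tilde y}).$$
Each vertex of $\Gamma$ belongs to exactly one such pair. Averaging gives $\mathbb E_\nu\mathrm{TV}(\kappa_y,\kappa_{\tilde y})\le(2+4K_0/h_0)\delta$. Take $C_1=\max\{2C,\,2+4K_0/h_0\}$. $\square$

## B.5. Proof of Lemma 3.7

We may assume that $R=R(\mu)$ is finite. It is positive, since $\mu$ is not a point mass. Fix $s>\sigma(Y)$, and choose $\rho$ with $R(\rho)=R$ and $L(\rho)\le s/R$. Put $\nu=\mu*\rho$, so that $R(\nu)\le2R$.

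Let $T_u$ denote translation by $u$, and let $\|u\|=1/k$ for a positive integer $k$. Telescoping gives
$$k(T_u-\mathrm{Id})=(T_{ku}-\mathrm{Id})-\sum_{j=0}^{k-1}(T_{ju}-\mathrm{Id})(T_u-\mathrm{Id}).$$
Apply this identity to $\nu$. The first term on the right has variation norm at most $2\tau$. The $j$-th summand equals $[(T_{ju}-\mathrm{Id})\mu]*[(T_u-\mathrm{Id})\rho]$, which has norm at most $4\tau L(\rho)/k$. Hence
$$\mathrm{TV}(\nu,\nu+u)\le\big(\tau+2\tau L(\rho)\big)\|u\|.$$

Any shift splits into collinear steps of length $1/k$ and a remainder, which costs at most $L(\rho)/k$. Letting $k\to\infty$ gives $L(\nu)\le\tau+2\tau s/R$. Therefore
$$\sigma(Y)\le R(\nu)L(\nu)\le2\tau R+4\tau s\le2\tau R+s/2.$$
Let $s\downarrow\sigma(Y)$. $\square$

## B.6. Proof of Theorem 3.2

The upper bound was shown before the theorem. Put $\delta_0=1/(16C_1)$ and fix $\alpha>\mathrm{Err}_{\mathrm{TV}}(n,Y,\delta)$.

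**Step 1: A subspace with small modulus.** Let $Y'\subset Y$ be a nonzero subspace with $\sigma'=\sigma(Y')\le n/192$. We show that, for a universal $c'>0$,
$$\alpha\ge c'\min\{n,\sigma'/\delta\}.\tag{9}$$

Choose $\rho_0$ on $Y'$ with $R(\rho_0)=n/4$ and $L(\rho_0)\le8\sigma'/n$. Let $\chi(y)=\max\{0,1-2\|y\|/n\}$, and let $\rho$ be proportional to $\chi\rho_0$. The normalizing constant is at least $1/2$, and $\chi$ is $(2/n)$-Lipschitz. So $\rho$ is supported in the ball of radius $n/2$, and
$$L(\rho)\le2\big(L(\rho_0)+1/n\big)\le24\sigma'/n,$$
where we used $\sigma'\ge1/4$.

Let $P$ be a finite $\min\{1/4,\alpha\}$-net of the radius-$n$ ball of $Y'$. Write $[y]$ for a nearest net point, breaking ties in a fixed order, and take $(\kappa_y)$ from Lemma 3.6. Let $\mu$ be the law of $y'-y$, where $y\sim\rho$ and $y'\sim\kappa_{[y]}$. Then $\mu$ is supported on $Y'$, and $R(\mu)\le(C_1+1)\alpha$.

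Let $z\in Y'$ with $\|z\|\le1/2$. The translate $\mu+z$ is the law of $y'-y$ with $y\sim\rho-z$ and $y'\sim\kappa_{[y+z]}$. We turn it into $\mu$ in two moves.

- Replacing the law of $y$ by $\rho$ costs at most $12\sigma'/n$ in total variation.
- Now $y$ and $y+z$ lie in the radius-$n$ ball, so $\|[y+z]-[y]\|\le1$. Replacing $\kappa_{[y+z]}$ by $\kappa_{[y]}$ costs at most $C_1\delta$.

Thus $\mathrm{TV}(\mu,\mu+z)\le\tau:=C_1\delta+12\sigma'/n\le1/8$. Apply Lemma 3.7 in $Y'$ to $\mu$ dilated by two. This gives $2(C_1+1)\alpha\ge\sigma'/(4\tau)$, which implies (9).

**Step 2: Choosing the subspace.** Take subspaces $Y_1\subset\dots\subset Y_d=Y$ with $\dim Y_k=k$. Uniform noise on a segment shows that $\sigma(Y_1)=1/4$.

We claim that $\sigma(Y_{k+1})\le6\sigma(Y_k)$. Choose a unit vector $u\in Y_{k+1}$ at distance one from $Y_k$. Every $z\in Y_{k+1}$ is $z'+tu$, with $z'\in Y_k$, $|t|\le\|z\|$ and $\|z'\|\le2\|z\|$. Let $e$ be noise on $Y_k$ with $L=1$, and let $\xi$ be independent and uniform on $[-1,1]$. Shifting $4e+\xi u$ by $z$ costs at most $\|z'\|/4+|t|/2\le\|z\|$. So
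$$\sigma(Y_{k+1})\le4\sigma(Y_k)+1/2\le6\sigma(Y_k).$$

If $n\ge48$, take the largest $k$ with $\sigma(Y_k)\le n/192$. Either $Y_k=Y$, or $\sigma(Y_k)>n/1152$. In both cases (9) gives the lower bound in (3).

If $n<48$, let $\mathcal F$ be zero or a unit vector, according to a bit in the first record. The output laws on two datasets differing in that bit overlap in mass at least $1-2\delta$. So $\alpha\ge(1-2\delta)/2\ge1/4$, which suffices. $\square$

# C. Deferred Proofs of Section 4

## C.1. Proof of Lemma 4.4

**(a)** There are at most $K^\ell$ paths of length $\ell$ from $\pi(x)$. A cycle of length $\ell$ can exist only if $\ell\ge2\log_pq$, and then $N\le q^3\le K^{2\ell}$. So there are at most $NK^\ell\le K^{3\ell}$ cycles of length $\ell$. Put $\lambda=(4K^3)^{-1}$. By (P2),
$$\sum_{x'\in S}\lambda^{|x+x'|}\le\sum_{\ell\ge0}(K\lambda)^\ell\prod_{\text{cycles }C}(1+\lambda^{|C|})\le\frac43\exp\Big(\sum_{\ell\ge3}4^{-\ell}\Big)\le2.$$

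**(b)** Call two elements of $S$ *adjacent* if they differ in one bit. We claim that every nonempty $B\subset S$ of bitwise diameter less than $m$ has an element adjacent to fewer than $\eta K$ elements of $B$.

Suppose not, and fix $x_0\in B$. Run a depth-first search in $G$ from $\pi(x_0)$. Its stack is a path $Q$, and we maintain $x=x_0+1_Q\in B$. If some edge $e$ leads from $\pi(x)$ to an unvisited vertex and satisfies $x+1_e\in B$, push that vertex. Otherwise, pop $\pi(x)$ and call it *finished*.

Two properties hold throughout.

- The stack has at most $m$ vertices, because $|x+x_0|<m$.
- Every finished vertex has at least $\eta K$ visited neighbours in $G$, by (P1) and our assumption on $B$.

Stop when $m$ vertices are finished or the stack is empty. The visited set $W$ then has at most $2m\le\eta N/4$ vertices, and at least half of them are finished. Writing $A_G$ for the adjacency matrix, the eigenvalue bound gives
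$$\frac{\eta K}2|W|\le1_W^TA_G1_W\le\Big(\frac{K|W|}N+2\sqrt K\Big)|W|<\frac{\eta K}2|W|.$$
This contradiction proves the claim.

Given the hint $y$, the set $B_y=\{x\in S:|x+y|<m/2\}$ has diameter less than $m$. Repeatedly remove an element supplied by the claim. This orders $B_y$ so that each element is adjacent to fewer than $\eta K$ later ones. Place $S\setminus B_y$ before $B_y$, in any fixed order.

The rule predicts $x_e$ from the last element of $S$ that agrees with the given bits. It errs only if $x+1_e$ belongs to $S$ and comes after $x$. Both assertions follow. $\square$

## C.2. Proof of Theorem 4.1

Put $\eta=\theta/4$. By leaving coordinates unused, we may assume that $d\le wn^2$. The right side of (5) is then $c_\theta\sqrt{d/w}$. By Markov's inequality, with probability at least $1-\eta$,
$$\|\mathcal M(\mathsf U)-\mathcal F(\mathsf U)\|_2\le(c_\theta/\eta)\sqrt{d/w}.\tag{10}$$
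We use the fact that rounding a vector at Euclidean distance $\rho$ from a binary vector gives at most $4\rho^2$ wrong bits.

Let $t=d/(wn)\le n$, and let $t_0\ge2$ be a sufficiently large constant depending only on $\theta$.

### The case $t\le t_0$

Take $b=w$, let $\mathsf U$ be uniform, and let $I$ contain all indices. Every record has exactly $w$ free bits, so (a) holds.

Split the records as evenly as possible into $k=\min\{n,\lfloor d/w\rfloor\}$ groups. Then $k\ge d/(wt_0)$. Let $\mathcal F$ list the bitwise XOR of each group, scaled by $w^{-1/2}$. This function is 1-stable.

The decoder rounds $\sqrt w\,\mathcal M(\mathsf U)$ and XORs out the known records of the group. Under (10), the rounding has at most $4c_\theta^2d/\eta^2\le\eta kw$ wrong bits, if $c_\theta$ is small. The expected number of wrong bits is thus at most $2\eta kw$. Each group holds at most a $2/k$ fraction of the records, so a uniform record has at most $4\eta w=\theta w$ wrong bits in expectation.

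### The case $t>t_0$

**Step 1: Parameters.** Fix a prime $p\equiv1\pmod4$ with $K=p+1>64/\eta^2$. By quadratic reciprocity, every large prime $q\equiv1\pmod{4p}$ is admissible in Lemma 2.2(b). For $t_0$ large, the prime number theorem for progressions then supplies a graph $G=(V,E)$ whose number of vertices $N$ is even and satisfies
$$\frac{\eta t}{10K}\le N\le\frac{\eta t}K.$$
In particular, $|E|=NK/2\le\eta n/2$. Define
$$n'=|E|\Big\lfloor\frac n{|E|}\Big\rfloor,\qquad b=\frac{wN}2,\qquad s=\frac{bn'}{|E|}=\frac{wn'}K.$$
Then $n'\ge(1-\eta)n$ and $b\le d/n$. For $t_0$ large, Lemma 4.4 applies with $m\ge\eta N/16$, and so
$$sm\ge\frac{\eta^2d}{320K^2}.\tag{11}$$

**Step 2: The dataset.** Let $I=\{1,\dots,n'\}$. The other records are zero, and $\mathcal F$ ignores them. View the records in $I$ as the columns of a $b\times n'$ binary matrix.

Draw $s$ independent uniform elements of $S=S(G)$, called *blocks*. Fill each row with $n'/|E|$ blocks, and then permute the entries of that row. The row permutations are fixed in Step 3.

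The bits of a column belong to different blocks, and all other bits of those blocks lie in other columns. Hence, given $\mathsf U_{-i}$, the bits of $\mathsf U_i$ are independent. By (P1), a bit is uniform if its edge meets the head of its block, and is determined otherwise. By (P3), the first case has probability $2/N$, independently across rows. The number of free bits is $\mathrm{Bin}(b,2/N)$, which has mean $w$. This proves (a).

**Step 3: Most datasets are rigid.** Put $\beta=(8K^3)^{-1}$. Call $x\in S^s$ *rigid* if every $x'\in S^s$ that differs from it in at most $\beta n'$ columns differs from it in at most $3wn$ bits.

Choose the row permutations independently and uniformly. Fix a set of at most $\beta n'$ columns. Any $\ell$ given bit positions all land in these columns with probability at most $\beta^\ell$. A union bound over column sets and over $x'$, followed by Lemma 4.4(a) in each block, gives
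$$\Pr(x\text{ is not rigid})\le2^n\,2^{-3wn}\sum_{x'\in S^s}(2\beta)^{|x+x'|}\le2^{n-3wn+s}\le2^{-n}.$$
Since $n>t_0$, we can fix permutations for which at least a $1-\eta$ fraction of $S^s$ is rigid. Let $T$ be the set of rigid datasets.

**Step 4: The function.** Apply Lemma 3.4(i), on the $n'$ columns, with
$$\varphi(x)=\frac{x}{\sqrt w}\in\mathbb R^{bn'}\subset\mathbb R^d,\qquad A=3n,\qquad r=\frac{\beta n'}7,\qquad g(p)=\frac p2.$$
The hypothesis on $\varphi$ is rigidity, and $r\ge1$ for $t_0$ large. Also $\|\varphi(x)\|_2\le\sqrt{d/w}\le n$, so $\|g(p_{\mathsf U})\|_2\le n/2\le n'$.

The function (4) is therefore $\Delta$-stable for a constant $\Delta$ depending only on $K$. Let $\mathcal F$ be this function divided by $\Delta$. By Lemma 3.4(a),
$$\big\|2\Delta\,\mathcal F(x)-x/\sqrt w\big\|_2\le\sqrt{3n},\qquad x\in T.\tag{12}$$

**Step 5: Decoding.** The decoder $\mathcal A_i$ rounds $2\Delta\sqrt w\,\mathcal M(\mathsf U)$ to a binary matrix, which supplies a hint for every block. It predicts each bit of record $i$ by Lemma 4.4(b), using this hint and the other bits of the block, all of which are in $\mathsf U_{-i}$.

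With probability at least $1-2\eta$, the dataset is rigid and (10) holds. By (12), the hints then contain at most
$$\Big(\frac{32\Delta^2c_\theta^2}{\eta^2}+\frac{24}t\Big)d$$
wrong bits in total. By (11), this is at most $\eta sm/2$ when $t_0$ is large and $c_\theta$ is small.

So at most $\eta s$ blocks have a hint with $m/2$ or more wrong bits. Each of these blocks causes at most $K$ prediction errors, and every other block causes fewer than $\eta K$. Over all records there are at most $2\eta sK$ errors.

On the remaining event there are at most $sK$ errors. The expected total is at most $4\eta sK=\theta wn'$, which proves (b). $\square$

## C.3. Proof of Corollary 4.2

Use Theorem 4.1 with $w=10$, $d=10n^2$ and $\theta=10^{-3}$, and put $c=c_\theta$.

Let $k$ be the number of free bits of record $i$. Given $\mathsf U_{-i}$, weights drawn from a safe reference are independent of these bits. Since $k$ is binomial with mean $w$, the success probability is at most $\mathbb E2^{-k}\le e^{-w/2}<0.01$. This proves item 1.

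Item 2 follows from Theorem 4.1(b) and Markov's inequality, since $\theta w=0.01$.

For item 3, let $\Sigma=(2\gamma)^{-1}\sum_iz_iz_i^T$. Each $z_i$ lies in the range of $\Sigma$, and the KL divergence in (1) is $\frac12z_i^T\Sigma^+z_i\le\gamma$. So $\Sigma$ is feasible. Its trace is at most $n/(2\gamma)$, because $\mathcal F$ is 1-stable. The optimal DSI noise therefore has expected norm at most $\sqrt{n/(2\gamma)}\le cn$. $\square$

## C.4. Proof of Corollary 4.3

**A test.** Take an instance of Theorem 4.1 and a mechanism satisfying (5). Draw $\mathsf U$ and a uniform $i\in I$. Let $\mathsf P$ be the law of $(i,\mathsf U,o)$ when $o\sim\mathcal M(\mathsf U)$, and let $\mathsf Q$ be its law when $o\sim\mathsf Q_i(\mathsf U_{-i})$.

Let $\mathcal E$ be the event that record $i$ has at least $w/2$ free bits and $\mathcal A_i(o,\mathsf U_{-i})$ has at most $w/8$ wrong bits. The Markov and Chernoff inequalities give
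$$\mathsf P(\mathcal E)\ge1-8\theta-e^{-w/8}.$$
Under $\mathsf Q$, the number of errors on $k\ge w/2$ free bits is $\mathrm{Bin}(k,1/2)$. Hoeffding's inequality gives
$$\mathsf Q(\mathcal E)\le e^{-w/16}.$$

**(a)** Take $\theta=(1-\delta)/32$ and $w=\big\lceil16\big(\epsilon+\ln\frac4{1-\delta}\big)\big\rceil$. Then $w\le d$ if $c_\delta$ is small. We obtain
$$\mathsf P(\mathcal E)\ge\delta+\frac{1-\delta}2,\qquad e^\epsilon\mathsf Q(\mathcal E)\le\frac{1-\delta}4.$$
Averaging the $(\epsilon,\delta)$-SRI inequality over $(i,\mathsf U)$ would give $\mathsf P(\mathcal E)\le e^\epsilon\mathsf Q(\mathcal E)+\delta$, a contradiction. So no $(\epsilon,\delta)$-SRI mechanism satisfies (5).

**(b)** For the upper bound, use a constant output or add $\mathcal N(0,(2\gamma)^{-1}\mathrm{Id})$.

If $\gamma\le2\delta_0^2$, the lower bound follows from Pinsker's inequality, Theorem 3.2 and Lemma 3.3.

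Otherwise, take $\theta=1/32$ and $w=\lceil64(\gamma+1)\rceil$. Then $w=O(\gamma)$, and $w\le d$ if $c_0$ is small. SRI gives $\mathrm{KL}(\mathsf P\|\mathsf Q)\le\gamma$. But if (5) holds, data processing gives
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\ge\mathsf P(\mathcal E)\ln\frac1{\mathsf Q(\mathcal E)}-\ln2\ge\frac w{32}-\ln2>\gamma.$$

**(c)** For the lower bound, run the last argument in dimension $\min\{d,nb\}$. Since $w\le\min\{b,d\}$ for small $c_0$, the records fit in $b$ bits.

For the upper bound, let $\xi$ be a standard Gaussian vector, and project $\mathcal F(\mathsf U)+\xi/\sqrt{2\gamma}$ to a nearest point $\hat y$ in the range of $\mathcal F$. This post-processing preserves SRI. Comparing $\hat y$ with the candidate $\mathcal F(\mathsf U)$ gives
$$\|\hat y-\mathcal F(\mathsf U)\|_2\le\sqrt{2/\gamma}\,\max_y\Big\langle\xi,\frac{y-\mathcal F(\mathsf U)}{\|y-\mathcal F(\mathsf U)\|_2}\Big\rangle,$$
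where $y$ runs over the range and the term for $y=\mathcal F(\mathsf U)$ is zero. The range has at most $2^{nb}$ points, so the expected maximum is at most $\sqrt{2nb\ln2}$. Together with the upper bounds in (b), this proves (c). $\square$
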